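# A Short Proof of Exactness for Inference in Networks with Discrete Children of Continuous Parents

Claude

*Autonomous unpublished manuscript*

## Abstract

*Conditional linear Gaussian (CLG)* networks combine discrete and continuous variables, but forbid a discrete variable to have a continuous parent. Lerner, Segal and Koller lifted this restriction with a clique tree algorithm that returns the true discrete probabilities, means and covariances, apart from the error of numerical integration. In this paper, we give a short, self-contained proof of their theorem. We show that the local integration steps together replace the *whole* joint distribution by its moment-matched conditional Gaussian, so that all messages are ordinary CLG messages. This fact and the correctness of CLG message passing both follow from one identity: moment matching acts factor by factor on a product of functions of separate linear coordinates.

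## 1 Introduction

A Bayesian network that describes a physical system usually needs two kinds of variables: continuous ones for quantities such as pressure, and discrete ones for switches and faults. The standard model for such *hybrid* domains is the CLG network, in which fixing the discrete variables leaves a Gaussian distribution. Lauritzen [6] gave a clique tree algorithm for these networks that finds the true discrete marginals and the true first and second moments.

A CLG network cannot describe an alarm that goes off when the pressure is high, because the alarm would be a discrete child of a continuous parent. Lerner, Segal and Koller [9] extended Lauritzen's algorithm to *augmented CLG* networks, which permit such children. Their algorithm multiplies the non-Gaussian factors into suitable cliques, and restores Gaussian form by matching moments numerically. Their main theorem states that Lauritzen's guarantee survives.

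The difficulty is that the posterior is no longer conditionally Gaussian, so Lauritzen's theorem does not apply to it. The proof in [9] begins with a tree that has one clique. It passes to larger trees by arguing, in analogy with Lauritzen's proof, that messages with correct moments suffice for the non-Gaussian posterior as well. A further argument, based on the triangulation, handles several groups of continuous variables.

In this paper we replace these stages by a single computation. We write down the conditional Gaussian that matches the moments of the entire posterior, and check that it is the very function stored in the tree after the integration steps. We therefore never have to follow a non-Gaussian distribution through the tree. The identity behind this computation also yields Lauritzen's theorem, which we prove along the way. The only analytic tools are Fubini's theorem and completing the square.

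## 2 Hybrid Networks and Gaussian Fits

We write $d$ for an assignment to the discrete variables, which have finite ranges, and $x,y,z$ for real vectors. In an augmented CLG network, the conditional probability distribution (CPD) of a continuous node is normal. For each value of the discrete parents, its mean is affine in the continuous parents and its variance is a positive constant. The CPD of a discrete node is arbitrary, and is called a *CD CPD* if the node has a continuous parent. Softmax CPDs are the main example, but we assume only measurability.

A *canonical form* is either zero or the exponential of a polynomial of degree at most two. A *Gaussian* is an integrable canonical form, that is, a nonnegative multiple of a nonsingular normal density. (In dimension zero, it is a nonnegative number.) A *potential* is a table with one canonical form for each discrete assignment. If a nonzero canonical form $\varphi(y,z)$ is integrable in $z$, completing the square gives

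$$\varphi(y,z)=M(y)\,K(z-By), \tag{1}$$

where $M=\int\varphi\,dz$ is a canonical form, $K$ is a normal probability density, and $B$ is a matrix.

The *moments* of a function $u(d,x)\ge 0$ are the integrals $\int q(x)\,u(d,x)\,dx$, one for each $d$ and each monomial $q$ of degree at most two. If they are finite, exactly one table of Gaussians has the same moments, since every probability density with finite second moments has a nonsingular covariance. We call this table the *fit* of $u$ and denote it by $[u]$. A table of Gaussians is its own fit.

We write $u_S$ for the true marginal of $u$ on a set of variables $S$. The moments of $u_S$ are sums of moments of $u$, so

$$\big[\,[u]_S\,\big]=[u_S]. \tag{2}$$

**Lemma 1** *Let $x\mapsto(t_1,\dots,t_n)$ be an invertible linear change of coordinates, where each $t_j$ is a possibly empty block. If the functions $u_j\ge0$ have finite moments, then, as functions of $x$,*

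$$\Big[\prod_j u_j(t_j)\Big]=\prod_j\,[u_j](t_j).$$

**Proof:** The right side is a Gaussian. The change of coordinates preserves degrees and has a constant Jacobian, so we may compare moments in the new coordinates. A monomial of degree at most two is a product of monomials $q_j(t_j)$ of degree at most two. By Fubini's theorem, its integrals against the two sides are $\prod_j\int q_ju_j$ and $\prod_j\int q_j[u_j]$, which are equal. ∎

We apply (1) and Lemma 1 to tables one entry at a time, so the coordinates may depend on $d$.

## 3 Calibration in CLGs

We now recall Lauritzen's procedure [6]. A *clique tree* is a tree of sets of variables, called cliques, in which the cliques containing any given variable form a subtree. The *separator* of two neighboring cliques is their intersection. Strong triangulation provides a *strong root*: for every other clique $C$, with separator $S$ toward the root, either $S$ is entirely discrete or $C\setminus S$ is entirely continuous. All our trees have such a root.

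Each clique and each separator holds a potential $\psi$, and the tree *represents* the function

$$F=\prod_C\psi_C\Big/\prod_S\psi_S .$$

A message $m$ from $C$ to a neighbor across $S$ multiplies the neighbor's potential by $m/\psi_S$, and then replaces $\psi_S$ by $m$. *Calibration* consists of two passes. The first runs from the leaves to the root and sends true marginals, $m=(\psi_C)_S$. The second runs back to the leaves and sends *weak marginals*, $m=[(\psi_C)_S]$.

Two conventions deal with impossible assignments. We set $a/0=0$, and we reset to zero any entry whose integral would diverge in the first pass. The proof below shows that $F$ already vanishes at such an entry.

**Lemma 2** *If the tree represents an integrable function $F$, then after calibration it still represents $F$, and $\psi_C=[F_C]$ for every clique $C$.*

**Proof:** Being an integrable potential, $F$ is a table of Gaussians. This settles the case of one clique, and we proceed by induction. Let $L$ be the leaf that sends the first message $m$, let $S$ be its separator, and let $y$ and $z$ be the continuous variables of $S$ and $L\setminus S$.

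The variables of $L\setminus S$ occur only in $\psi_L$. Hence an entry of $\psi_L$ can fail to be integrable in $z$ only where $F=0$, and resetting it does not change $F$. Apply (1) to the remaining nonzero entries. Since the root is strong, either $y$ is empty or no discrete variable is summed out. In both cases $m$ is a potential and $\psi_L=mk$, where every entry of $k=\psi_L/m$ has the form $cK(z-By)$ with a constant $c\ge0$.

After this message, the tree without $L$ represents a function $F'$ with $F=F'k$. We have $k_S=1$ except where $m=0$, and there $F'=0$. Thus $F'$ is the marginal of $F$ on the smaller tree, and $F_L=F_S\,k$.

The return message to $L$ can be postponed to the end, and the messages in between calibrate the smaller tree. By induction, they preserve $F'$ and leave $[F_C]$ in every clique $C\ne L$. By (2), the return message is $[F_S]$. So $L$ ends with

$$[F_S]\,k=[F_S\,k]=[F_L],$$

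by Lemma 1 in the coordinates $(y,\,z-By)$. The whole tree then represents $F'k=F$, because $F'$ vanishes wherever the new separator $[F_S]$ does. ∎

## 4 Inference in Augmented CLGs

A small example shows why a local fit can have a global effect. In the network $Z\to Y\to A$, with $A$ discrete, let $f=P(A\mid y)$. By (1), the joint density is $(Mf)(y)\,K(z-by)$, where $M$ is the density of $Y$. Lemma 1 says that its fit is $[Mf](y)\,K(z-by)$. Thus, by fitting a clique that contains only $Y$ and $A$, we have fitted the entire network. We now describe the algorithm of [9], and show in Section 5 that it always behaves in this way.

### 4.1 The algorithm

The *moralized graph* joins any two variables that occur in a common CPD. Let $\boldsymbol X_1,\dots,\boldsymbol X_n$ be the connected components of its restriction to the continuous variables, and let $\boldsymbol D_i$ be the set of discrete neighbors of $\boldsymbol X_i$. A CPD that involves a variable of $\boldsymbol X_i$ therefore involves only variables of $\boldsymbol X_i\cup\boldsymbol D_i$. Let $f_i$ be the product of the CD CPDs whose continuous parents lie in $\boldsymbol X_i$.

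The algorithm uses a strongly rooted clique tree in which every CPD fits into some clique. For each $i$, it needs a clique $C_i$ that contains $\boldsymbol D_i$ and the continuous arguments of $f_i$. The outline in [9, Fig. 3] puts all of $\boldsymbol X_i$ into $C_i$, while the proof there allows this weaker requirement. We cover both. The steps are listed in Fig. 1.

> 1. Set all potentials to 1. Multiply each CPD other than the CD CPDs into a clique containing its variables, and calibrate.
> 2. Enter the evidence $e$, and calibrate.
> 3. For each $i$, replace $\psi_{C_i}$ by $[f_i\,\psi_{C_i}]$.
> 4. Calibrate, and return $[(\psi_C)_Q]$.

Figure 1: The algorithm of [9], for a query $Q$ contained in a clique $C$

In step 2, a discrete observation multiplies one clique by an indicator. A continuous observation is substituted into every potential and every $f_i$, and its variable is deleted from the tree and from the query. The result is again a clique tree with a strong root.

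### 4.2 Integration within a clique

Only step 3 requires numerical integration. Suppose that $f_i$ depends on the continuous variables only through some linearly independent linear functions $s$. These may be the continuous parents themselves, or a basis for the linear parts of the softmax exponents. Extend $s$ to coordinates $(s,t)$, and use (1) to write a nonzero entry of $\psi_{C_i}$ as $M(s)K(t-Bs)$. By Lemma 1, the new entry is $[Mf_i](s)\,K(t-Bs)$, so it is enough to integrate over $s$. The dimension reductions of [9, Section 4.2] are of this kind, and so they compute the same step 3.

## 5 Analysis

We can now prove the main theorem of [9]. Let $p$ be the product of all the CPDs with the evidence entered, so that $p_Q=P(Q,e)$.

**Theorem 1** *Let $e$ be any evidence and let $Q$ be any subset of a clique. If the integrals in step 3 are evaluated exactly, then the tree represents $[p]$ after that step, and the algorithm returns $[p_Q]$. In other words, for each assignment to the discrete variables of $Q$, the output has the same mass and the same first and second moments as $P(Q,e)$.*

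**Proof:** We first compute $[p]$. Let $g$ be defined like $p$, but without the CD CPDs, so that $p=g\prod_if_i$. For each value of $\boldsymbol D_i$, the CPDs of the nodes in $\boldsymbol X_i$ multiply to a normal density, and substituting the evidence leaves a nonzero Gaussian. Split its arguments into $y_i$, those in $C_i$, and $z_i$, the rest. By (1),

$$g=w(d)\prod_i M_i(y_i)\,K_i(z_i-B_iy_i). \tag{3}$$

Here $w$ collects the purely discrete CPDs and the indicators, each $M_i$ is a positive Gaussian, and $M_i,K_i,B_i$ depend on $d$ only through $\boldsymbol D_i$. The factor $f_i$ depends only on $y_i$ and $\boldsymbol D_i$. It takes values in $[0,1]$, so $M_if_i$ has finite moments. Lemma 1, in the coordinates $(y_i,\,z_i-B_iy_i)_i$, gives

$$[p]=w(d)\prod_i\,[M_if_i](y_i)\,K_i(z_i-B_iy_i)=g\prod_i\frac{[M_if_i]}{M_i}. \tag{4}$$

Next, we check that the algorithm builds this product. By (3), $g$ is integrable, with or without evidence. Applying Lemma 2 to steps 1 and 2, we find that step 3 starts with a tree that represents $g$ and holds $[g_C]$ in each clique $C$.

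Fix $C$, and consider the indices $i$ with $C_i=C$. When we marginalize (3) onto $C$, each of their $K_i$ integrates to one. Each of their $M_i$ comes out of all sums and integrals, because $C$ contains $y_i$ and $\boldsymbol D_i$. What remains is a function $R$ that involves none of these $y_i$. By Lemma 1,

$$\psi_C=[g_C]=[R]\prod_{i:\,C_i=C}M_i .$$

The factors on the right are Gaussians in disjoint sets of continuous variables. By Lemma 1 again, inserting $f_i$ replaces $M_i$ by $[M_if_i]$ and leaves the other factors alone. So step 3 multiplies the represented function by exactly the ratios in (4), and the tree represents $[p]$.

By Lemma 2 and (2), step 4 leaves $[[p]_C]=[p_C]$ in each clique. One more use of (2) shows that the output is $[p_Q]$. ∎

The proof also accounts for the error of numerical integration. Suppose that the integration over $y_i$ returns a Gaussian $H_i$ in place of $[M_if_i]$. The tree then represents $w\prod_iH_iK_i$, and step 4 returns the fit of the marginal of this function on $Q$. By the Fubini computation in Lemma 1, every moment of the output is a polynomial in the moments of the $H_i$, with coefficients fixed by the network, the tree and the evidence. Errors of size $\varepsilon\to0$ in the integrals therefore cause errors of size $O(\varepsilon)$ in the moments of $P(Q,e)$, and there is no other source of error.

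## 6 Discussion

We have shown that the algorithm of Lerner, Segal and Koller amounts to Lauritzen's algorithm applied to the fit of the whole joint distribution. Identity (4) replaces the three stages of the proof in [9]: the one-clique case, the claim about moment propagation for a non-Gaussian posterior, and the argument for several components. The last of these uses the property that no clique meets two continuous components. We do not need this property, and several components may even share the same $C_i$. The only induction left is Lemma 2, which is essentially the special case of the theorem with no CD CPDs.

Several of the ideas come from earlier work. Lemma 2 is Lauritzen's theorem [6]. Representing a function by clique and separator potentials, and reasoning by removing a leaf, are standard [1, 4]. The observation that linearity carries correct moments from the parents of a CD CPD to the other continuous variables is due to [9, Sections 4.2 and 5]. The algorithm is also treated in Lerner's thesis [8], and the surrounding theory in [5]; our comparison is with the proof printed in [9].

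A second line of work replaces non-Gaussian factors by canonical forms. Murphy [11] does so with a variational bound, and then runs CLG inference. The ratios in (4) are the term approximations of Minka's expectation propagation [10], and the reduction in Section 4.2 is known in that setting as a locality property [12]. Heskes and Zoeter [3] use weak marginals for approximate inference in hybrid networks. Closest to Lemma 1 is a remark of Cunningham, Hennig and Lacoste-Julien [2], that local moment matching is globally exact when the distribution factorizes completely. Our contribution is to note that, for each discrete assignment, an augmented CLG posterior factorizes in blocks in the coordinates of (3), and that this alone reduces Theorem 1 to the CLG case.

Like the analysis in [9], Theorem 1 concerns the version of the algorithm that uses canonical forms. The same idea applies to the variant sketched in [9, Section 4.3], if we take as given the scheme of Lauritzen and Jensen [7] on which it is built. That scheme stores a Gaussian table at the root and conditional distributions elsewhere, and the CD CPDs are inserted at the root. For each $d$, the continuous variables are then an affine image of the root variables and independent Gaussian noise. The moments of such an image depend only on the moments of its independent inputs, whether or not the map is invertible. Fitting at the root therefore preserves every moment of $p$, even when some CPDs are deterministic.
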